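# The cost of memory in learning deterministic stream X-machines from queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stream X-machine is a finite automaton whose transitions apply processing functions to a memory. Ipate, Gheorghe and Lefticaru proposed to infer the control structure of such a machine from value and equivalence queries, the processing functions being known. The sequences of functions that can be executed are recognised by a subset construction on the $\mu$ memory values. This paper asks whether a learner has to pay for that construction, and shows that it does. Learning is possible with polynomially many queries in time $2^\mu$ times a polynomial. The base 2 cannot be lowered, even for randomised learners and only four processing functions. Furthermore, machines with two control states are learnable in polynomial time whatever the memory, while three states can require exponentially many queries or exponentially large conjectures. A single unreachable memory value can make the difference. No complexity assumptions are used.

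**Keywords:** learning from queries, stream X-machines, extended finite state machines, subset construction, lower bounds

## 1. Introduction

Angluin's algorithm [1] infers a finite automaton from queries in polynomial time. For systems that handle data, it is preferable to infer a model that keeps control and data apart. The *stream X-machine* [2] is such a model: its transitions are labelled by processing functions, which read an input, produce an output and update a memory.

Ipate, Gheorghe and Lefticaru [3] formulate query learning for deterministic stream X-machines (*DSXMs*) with known processing functions. They treat the sequences of functions that no input can execute as "don't cares", and show how to obtain a minimal DSXM from the resulting 3-valued automaton. They do not determine the cost of the learning problem itself.

This paper determines how that cost grows with the number $\mu$ of memory values. For a target with $n$ control states, the results are the following.

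- Polynomially many queries, conjectures with at most $n2^\mu$ states and time $2^\mu$ times a polynomial suffice (Theorem 5.1).
- For every $\beta<2$, there are targets of size polynomial in $\mu$ that force a learner to ask more than $2^\mu$ queries or to submit a conjecture with at least $\beta^\mu$ states (Theorem 6.1).
- For $n\le 2$, learning is polynomial and independent of $\mu$. For $n=3$ there is an exponential lower bound, caused by the determinism requirement (Theorems 7.1 and 7.2).

Learning with don't cares has been widely studied [4, 5, 6]. The $L^{Sep}$ algorithm [4] uses the stronger containment queries, and its query bound depends on the size of the 3-valued automaton, which here may be exponential in $\mu$. The recent algorithm of [6] uses queries analogous to ours and has a query bound exponential in the size of the target. Learning one of two serially composed Mealy machines, the other being known, is considered in [7].

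The closest results on the subset construction are due to Larrauri and Bloem. They show that it can be avoided when the second machine of a serial composition is minimised [8] or tested [9]. They also show that synthesis takes exponential time, because all solutions may be exponentially large [8]. That obstacle is absent in learning, where the target is itself a small solution. To our knowledge, no superpolynomial lower bound for learning DSXMs has been published.

Several of our tools come from earlier work. The adversary argument is that of approximate fingerprints [10] and certificates [11]. Repeating a random trial on inputs that satisfy a promise is the idea behind Geffert and Yakaryılmaz's exponential separation of Las Vegas and deterministic automata [12]. The two-state algorithm adapts the treatment of width-two branching programs by parities [13, 14]. Gaps between widths two and three, in models without membership queries, appear in [13, 15].

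Sections 2 and 3 give the definitions and background, and section 4 explains the question. Sections 5, 6 and 7 contain the new results. Section 8 concludes.

## 2. Preliminaries

The empty sequence is $\epsilon$, and $[k]=\{1,\dots,k\}$.

Fix finite alphabets $\Sigma$ and $\Gamma$, a set $Mem$ of $\mu$ memory values and an initial value $m_0$. A *type* is a finite set $\Phi$ of partial functions $Mem\times\Sigma\to\Gamma\times Mem$. Two distinct functions *conflict* if their domains intersect. As in [3], every type is *output-distinguishable*: distinct functions never give the same output on the same pair $(m,\sigma)$. We write $\|\Phi\|=\mu+|\Sigma|+|\Gamma|+|\Phi|$.

**Definition 2.1.** A *DSXM* $Z$ of type $\Phi$ consists of a finite set $Q$ of states, an initial state $q_0$ and a partial function $h:Q\times\Phi\to Q$. A function $\phi$ is *enabled* in $q$ if $h(q,\phi)$ is defined. No state may enable two conflicting functions. The set of sequences $p\in\Phi^*$ for which $h(q_0,p)$ is defined is denoted by $L_Z$.

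**Definition 2.2.** A *trace* is a sequence $(\sigma_1,\phi_1)\dots(\sigma_l,\phi_l)$ over $\Sigma\times\Phi$. Its *input* is $\sigma_1\dots\sigma_l$ and its *path* is $\phi_1\dots\phi_l$. It is *executable* if there are $\gamma_i$ and $m_i$ with $\phi_i(m_{i-1},\sigma_i)=(\gamma_i,m_i)$ for $1\le i\le l$. It then has *output* $\gamma_1\dots\gamma_l$ and *final memory* $m_l$.

Let $X(p)$ be the set of final memories of the executable traces with path $p$. The path is *realizable* if $X(p)\ne\emptyset$, and $R_\Phi$ is the set of realizable paths.

Let $K_Z$ be the set of executable traces whose paths are in $L_Z$. Each $s\in\Sigma^*$ is the input of at most one trace in $K_Z$. The value $f_Z(s)$ is the output of that trace, and is undefined if there is none. In comparisons of values, "undefined" counts as a value.

**Note 2.1.** By output-distinguishability, an executable trace can be recovered, one step at a time, from its input and output. Hence $f_Z=f_{Z'}$, $K_Z=K_{Z'}$ and $L_Z\cap R_\Phi=L_{Z'}\cap R_\Phi$ are equivalent.

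## 3. Background - upper and lower bounds for query learning

In the setting of [3], the learner knows $\Phi$ and $m_0$. It does not know the target DSXM $Z$ or its number of states $n$. It may use:

- *Value queries*: for a chosen $s\in\Sigma^*$, it is told $f_Z(s)$.
- *Equivalence queries*: it submits the transition table of a DSXM $Z'$ of type $\Phi$, called a *conjecture*. An oracle answers "yes" if $f_{Z'}=f_Z$, and otherwise returns some $t$ with $f_{Z'}(t)\ne f_Z(t)$.

The learner succeeds when it receives "yes". Minimality is not required, which makes the lower bounds stronger. As usual, resource bounds must hold at every moment, with $\ell$ denoting the length of the longest counterexample received so far (taken to be at least 2).

We use the following result on deterministic finite automata (*DFAs*).

**Theorem 3.1** (Angluin [1], Rivest and Schapire [16]). *A language over $A$ accepted by a complete DFA with $N$ states can be learned with at most $N$ equivalence queries, each on a DFA with at most $N$ states, and $O(|A|N^2+N\log\ell)$ membership queries, each of length at most $N+\ell$.*

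That algorithm uses each counterexample for one binary search and one new table column. Its running time is therefore $\ell\cdot\mathrm{poly}(N,|A|,\log\ell)$.

For lower bounds we need a version of the argument of [10, 11].

**Definition 3.1.** A run of a learner is *$(J,S,\lambda)$-stalled* if, for as long as at most $J$ queries have been asked and all conjectures have had fewer than $S$ states, every conjecture is answered by a counterexample of length at most $\lambda$.

Thus success in a stalled run takes more than $J$ queries or a conjecture with at least $S$ states.

**Lemma 3.1.** *Let $f:\Sigma^*\to\Gamma^*$ be a partial function and $(Z_r)$ a finite non-empty family of DSXMs. Suppose that*

1. *every DSXM with fewer than $S$ states differs from $f$ on some input of length at most $\lambda$;*
2. *for every $s\in\Sigma^*$, we have $f_{Z_r}(s)\neq f(s)$ for at most a fraction $\delta$ of the indices $r$.*

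*Then, for every $J$ and every randomised learner, there are a target $Z_r$ and an oracle for which the run is $(J,S,\lambda)$-stalled with probability at least $1-J\delta$.*

**Proof.** For each $Z'$ with fewer than $S$ states, fix an input $t(Z')$ given by (1). The oracle for $Z_r$ returns $t(Z')$ whenever this is a valid counterexample, and gives any valid answer otherwise.

Fix the learner's random choices. Consider the run in which value queries are answered by $f$ and each conjecture $Z'$ by $t(Z')$. Stop it after $J$ queries or at the first conjecture with at least $S$ states. Its answers involve at most $J$ inputs. By (2), for all but a fraction $J\delta$ of the indices, $f_{Z_r}$ agrees with $f$ on all of them. For these indices the real run begins in the same way, so it is stalled. Averaging over the random choices gives the required $r$. ∎

## 4. Motivation - the memory and the subset construction

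The language $K_Z$ is accepted by a DFA with $n\mu+1$ states, namely the pairs (state, memory value) and a sink. The behaviour of $Z$ could therefore be learned in polynomial time if such flattened models were allowed as conjectures. Any further cost comes from recovering a control structure.

The control sees the path, but not the input. After a path $p$, the memory can be any element of $X(p)$. Let $\rho$ be the number of distinct non-empty sets $X(p)$, so that $\rho<2^\mu$. If the new memory value produced by each function depends only on the old one, then $\rho\le\mu$. In general every set can occur.

**Example 4.1.** Let $Mem=\{0,\dots,\mu-1\}$ with $\mu\ge2$, $m_0=0$, $\Sigma=\{a_1,\dots,a_5\}$ and $\Gamma=\{o\}$. The type $\Phi_\mu$ has four functions:

- $rot(m,a_1)=(o,\,m+1 \bmod \mu)$;
- $swp(m,a_2)=(o,\tau(m))$, where $\tau$ exchanges 0 and 1;
- $tst(m,a_3)=(o,m)$ for $m\ne0$;
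- $opt(m,a_4)=(o,m)$ for all $m$, and $opt(0,a_5)=(o,1)$.

No two functions conflict, so each input belongs to at most one executable trace.

Every permutation of $Mem$ is performed by a sequence of $O(\mu^3)$ functions $rot$ and $swp$. Conjugating $tst$ and $opt$ by permutations gives sequences of length $O(\mu^3)$ that act on the set $X$ of possible memory values as follows:

- $kill(u)$ removes $u$ from $X$;
- $copy(u,v)$, for $u\ne v$, adds $v$ to $X$ if $u\in X$, and otherwise has no effect.

Hence $\rho=2^\mu-1$.

A large $\rho$ does not in itself make learning hard, since a conjecture need not compute $X(p)$. One might hope to avoid these sets altogether, as in [8, 9]. One might at least hope to save by merging them into maximal compatible sets, in the spirit of [3], since a graph on $\mu$ vertices has at most $3^{\mu/3}$ maximal cliques [17]. The next two sections show that a single factor $\rho$ suffices and that no saving in the base of the exponential is possible.

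## 5. Learning with one subset construction

The learner infers $K_Z$ and converts each DFA conjecture into a DSXM. A wrong DFA might need far more than $n\rho$ states after conversion. The following lemma detects this with few queries.

One value query decides whether a trace is in $K_Z$: the trace must be executable, and $f_Z$ must map its input to its output. An *error* of a DFA $G$ over $\Sigma\times\Phi$ is a trace in exactly one of $L_G$ and $K_Z$, where $L_G$ is the language of $G$.

**Lemma 5.1.** *Given a DFA $G$ with at most $N$ states, one can find either an error of length at most $n\rho+N(\mu+1)$, or a DSXM $Z'$ with at most $n\rho$ states and $K_{Z'}=L_G$. This takes $O(n^3)$ value queries and time $\rho\cdot\mathrm{poly}(n,N,\|\Phi\|)$, and does not require knowledge of $n$.*

**Proof.** Minimise $G$. Check that $L_G$ contains $\epsilon$, is prefix-closed and contains only executable traces. These are reachability tests in $G$ and in its product with the memory. Since $K_Z$ has all three properties, a failure gives at most two traces, of length at most $N(\mu+1)$, one of which is an error. Assume that the checks succeed.

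A trace in $L_G$ reaches a *configuration* $(g,m)$, consisting of a state of $G$ and the final memory.

*Comparisons.* Suppose that $u,u'\in L_G$ reach $(g,m)$ and $(g',m)$, where $g\neq g'$. Choose $v$, of length less than $N$, accepted from exactly one of $g$ and $g'$. One of $uv,u'v$ is in $L_G$, and so is executable. Since $u$ and $u'$ have the same final memory, both are executable. Query $u,u',uv,u'v$. If none is an error, the paths of $u$ and $u'$ lead to distinct states of $Z$, since otherwise $K_Z$ would contain both or neither of $uv,u'v$.

*Exploration.* Let $V(p)$ be the set of configurations reached by the traces in $L_G$ with path $p$. The set $V(p\phi)$ can be computed from $V(p)$ and $\phi$. Explore the non-empty sets breadth-first from $V(\epsilon)$, keeping one path $p$ for each by means of parent pointers. A trace with path $p$ to any configuration in $V(p)$ can be recovered by working backwards.

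Check (a) when a set is discovered, and (b) and (c) before its successors are added.

(a) $V(p)$ has at most one configuration for each memory value.

(b) If $V(p\phi)\ne\emptyset$, $(g,m)\in V(p)$ and $(m,\sigma)\in dom\,\phi$, then $(\sigma,\phi)$ leads from $g$ to an accepting state.

(c) If $\phi$ and $\psi$ conflict, then $V(p\phi)$ or $V(p\psi)$ is empty.

If (a) fails, we compare two traces with the same path, which must expose an error. If (b) fails, we have two executable traces with path $p\phi$, exactly one of them in $L_G$, whereas $K_Z$ contains both or neither. If (c) fails, we have traces in $L_G$ with paths $p\phi$ and $p\psi$, and $K_Z$ cannot contain both. In each case value queries identify an error and we stop.

*Bounding the exploration.* By (b) and induction, the memory values in a discovered set $V(p)$ are exactly $X(p)$. Group the sets by $X(p)$, obtaining at most $\rho$ groups. By (a), two different sets in one group contain configurations $(g,m)$ and $(g',m)$ with $g\ne g'$, so they can be compared.

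Keep a number $\nu$, initially 1. When a group reaches $\nu+1$ sets, compare all its pairs. If no error appears, $Z$ has at least $\nu+1$ states, and we increase $\nu$ by one. Thus $\nu\le n$ throughout. There are at most $n$ such rounds, each with $O(n^2)$ queries. At most $n\rho$ sets are discovered without an error being found, which gives the bounds on time and length.

*The conjecture.* If the exploration ends without an error, let the discovered sets be the states of $Z'$. The initial state is $V(\epsilon)$, and $\phi$ leads from $V(p)$ to $V(p\phi)$ whenever the latter is non-empty. By (c), $Z'$ is a DSXM. Clearly $L_G\subseteq K_{Z'}$.

The reverse inclusion follows by induction on length. Let $u(\sigma,\phi)\in K_{Z'}$, where $u$ has path $p$. By induction $u\in L_G$, so $u$ reaches a configuration in $V(p)$. As $V(p\phi)\ne\emptyset$, (b) gives $u(\sigma,\phi)\in L_G$. ∎

**Theorem 5.1.** *DSXMs can be learned with at most $n\mu+1$ equivalence queries and $\mathrm{poly}(n,\|\Phi\|,\log\ell)$ value queries, using conjectures with at most $n\rho$ states, in time $\rho\cdot\mathrm{poly}(n,\|\Phi\|,\ell)$.*

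**Proof.** Run the algorithm of Theorem 3.1 on $K_Z$, for which $N=n\mu+1$. Apply Lemma 5.1 to each DFA $G$ it proposes. If an error is found, return it as the counterexample. Otherwise submit $Z'$ to the oracle.

Suppose the oracle returns $t$, and query $f_Z(t)$. If this is defined, recover the trace of $Z$ on $t$, which lies in $K_Z\setminus K_{Z'}$. If it is undefined, the trace of $Z'$ on $t$ lies in $K_{Z'}\setminus K_Z$. Since $K_{Z'}=L_G$, either trace is an error of $G$.

All errors have length at most $\max\{\ell,\ n\rho+N(\mu+1)\}$, and $\log_2\rho<\mu$. The bounds follow from Theorem 3.1 and Lemma 5.1. ∎

## 6. Optimality of the base 2

We use the type $\Phi_\mu$ of Example 4.1. Fix $d\ge1$, let $\mu$ be large, and put

$$k=\Big\lfloor \frac{\mu}{2d+1}\Big\rfloor,\qquad T=2k\mu,\qquad S=\binom{2d}{d}^{k}.$$

The memory values in $D=\{0,\dots,k-1\}$ are called *slots*. Another $2dk$ values are called *cells* and are named $(j,i)$, with $j\in[2d]$ and $i\in[k]$.

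We construct paths that repeatedly remove slots from $X(p)$. A small machine that makes random guesses notices enough removals to narrow the possible slots down to $2d-1$. In contrast, a machine with fewer than $S$ states that is correct on every path can be prevented from ruling out any slot. The paths end with a task that is easy only when few slots are possible.

The sequences $rot^\mu$ and $swp^2$ leave the memory unchanged and begin with different functions. We use them as binary digits. To *announce* an element of a finite set is to append its code, in a fixed-length binary encoding of that set.

**Definition 6.1.** Let $B=\{u_1<\dots<u_{2d}\}\subseteq D$. A *trial* on $B$ is a path formed as follows, with all loops taken in a fixed order.

1. Apply $copy(u_j,(j,i))$ for all $j$ and $i$.
2. For $i=1,\dots,k$, announce a $d$-element set $F_i\subseteq B$, and then apply $kill((j,i))$ for each $u_j\notin F_i$.
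3. Announce an *index* $i\in[k]$ and a $(d+1)$-element set $E\subseteq B$. For each $u_j\in E$, apply $kill(u_j)$ and then $copy((j,i),u_j)$.
4. Kill all cells.

**Note 6.1.** Suppose the possible memory values before a trial form a set $X\subseteq D$. Steps 1 and 2 do not change the possible slots. After them, the cell $(j,i)$ is possible exactly when $u_j\in X\cap F_i$. Hence a trial with index $i$ transforms $X$ into $X\setminus(E\setminus F_i)$. The set $E\setminus F_i$ is never empty.

**Definition 6.2.** A *legal* path has three parts.

- The *opening* applies $copy(0,u)$ for $u=1,\dots,k-1$, after which $X=D$.
- There follows one *stage* for each $2d$-element set $B\subseteq D$, in a fixed order in which $\max B$ never decreases. A stage consists of $T$ trials on $B$.
- The *ending* announces a value $y_u\in[4^d]$ for each slot $u$ in turn. It then announces one slot $u$, kills all the other slots, and announces the same value $y_u$ again.

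Let $H$ be the set of prefixes of legal paths. A path in $H$ determines the announcements completed within it. Define $f(s)=o^{|s|}$ if $s$ is the input of an executable trace with path in $H$, and leave $f(s)$ undefined otherwise.

**Lemma 6.1.** *No DSXM with fewer than $S$ states computes $f$.*

**Proof.** Suppose that $Z'$ does. Then $L_{Z'}\cap R_{\Phi_\mu}=H\cap R_{\Phi_\mu}$.

We claim that, after any given number of trials, there are a state $q$ and paths $w_u\in H$, one for each $u\in D$, with the following properties. Each $w_u$ consists of the opening and that number of trials, leads $Z'$ to $q$, and satisfies $u\in X(w_u)$.

Initially, take every $w_u$ to be the opening. For the induction step, let $g(F)$ denote steps 1 and 2 of the next trial with the choices $F=(F_1,\dots,F_k)$. Each $w_ug(F)$ is realizable and in $H$, so $g(F)$ leads from $q$ to a state of $Z'$. There are $S$ choices of $F$, so two of them, $F\neq F'$, lead to the same state.

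Choose $i$ with $F_i\ne F'_i$, and a $(d+1)$-element set $E\subseteq F_i\cup F'_i$. Let $e$ denote steps 3 and 4 for this $i$ and $E$. Put

$$w'_u=\begin{cases}w_u\,g(F')\,e&\text{if }u\in E\setminus F_i,\\ w_u\,g(F)\,e&\text{otherwise.}\end{cases}$$

In the first case $u\in F'_i$. Note 6.1 therefore gives $u\in X(w'_u)$ in both cases. All the paths $w'_u$ are realizable and in $H$, and they lead to the same state. This proves the claim.

Apply the claim after the last trial. There are $4^{dk}\ge S$ vectors $y=(y_u)_{u\in D}$. Their announcements $a(y)$ can all be followed from $q$, so two vectors $y\ne y'$ lead to the same state. Choose $u$ with $y_u\ne y'_u$. Let $z$ announce $u$, kill the other slots and announce $y_u$.

Since $u\in X(w_u)$, both $w_u\,a(y)\,z$ and $w_u\,a(y')\,z$ are realizable. Only the first is in $H$, but $L_{Z'}$ contains both or neither. This is a contradiction. ∎

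**Lemma 6.2.** *There are DSXMs $Z_r$, $r\in[k]^T$, whose numbers of states are bounded by a polynomial in $\mu$ depending only on $d$, such that for every input $s$ we have $f_{Z_r}(s)\ne f(s)$ for at most a fraction $3^{-\mu}$ of the indices $r$.*

**Proof.** The machine $Z_r$ follows Definitions 6.1 and 6.2, enabling only legal continuations. It keeps a set $C$ of candidate slots, initially $D$.

In trial $t$ of any stage it retains $F_{r_t}$, and forgets every other $F_i$ once the corresponding cells have been killed. If the announced index is $r_t$, the trial is a *hit*, and the machine removes $E\setminus F_{r_t}$ from $C$. If a stage finishes without a hit, the machine enables nothing further.

In the ending it retains $y_u$ only for $u\in C$. If the announced slot is in $C$, it checks the last announcement against the retained value. Otherwise it enables nothing after the other slots have been killed. Thus $L_{Z_r}\subseteq H$. As no functions conflict, $Z_r$ is a DSXM.

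*Size.* Once the machine has passed the stage on $B$, we have $B\not\subseteq C$, because a hit has excluded an element of $B$. Consider a stage with $\max B=v$. All $2d$-element subsets of $\{0,\dots,v-1\}$ have been passed, so $C$ has at most $2d-1$ elements below $v$. It contains all slots above $v$. Hence there are at most $2k^{2d-1}$ possibilities for $C$ in this stage. In the ending, $|C|\le2d-1$.

Apart from $C$, a state records the position in the construction, the announcements being processed, the retained set and whether the stage has had a hit. In the ending it records at most $2d-1$ values $y_u$. For fixed $d$, this is a bounded number of items, each with polynomially many values.

*Error.* By Note 6.1, $X\subseteq C$ after every trial. If the ending announces $u\notin C$, killing the other slots therefore makes the path unrealizable. Consequently a realizable $p\in H$ is missing from $L_{Z_r}$ only if some stage completed in $p$ has no hit.

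The indices of the trials are determined by $p$. For uniformly random $r$, the probability of such a stage is at most

$$\binom{k}{2d}\Big(1-\frac1k\Big)^{T}\le 2^\mu e^{-2\mu}\le3^{-\mu}.$$

Each input belongs to at most one executable trace, so the result follows. ∎

**Theorem 6.1.** *For every $1\le\beta<2$ there is a constant $c$ such that the following holds for all sufficiently large $\mu$. For every randomised learner there are a target of type $\Phi_\mu$, with at most $\mu^c$ states, and an oracle for which the run is $(2^\mu,\beta^\mu,\mu^c)$-stalled with probability at least $1-(2/3)^\mu$.*

**Proof.** Since $\binom{2d}{d}\ge4^d/(2d+1)$, we can fix $d$ with $\binom{2d}{d}^{1/(2d+1)}>\beta$. Then $S\ge\beta^\mu$ for large $\mu$. Choose an integer $c$ such that $\lambda=\mu^c$ exceeds the number of states of every $Z_r$ and the length of every legal path.

By Lemma 6.1, a DSXM $Z'$ with fewer than $S$ states differs from $f$ on some input. If that input is longer than $\lambda$, then $f$ is undefined on it, so $f_{Z'}$ is defined on it. In that case the two functions also differ on its prefix of length $\lambda$. This gives condition (1) of Lemma 3.1. Lemma 6.2 gives condition (2) with $\delta=3^{-\mu}$. Take $J=2^\mu$. ∎

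**Corollary 6.1.** *The least $\beta$ for which DSXMs can be learned in time $\beta^\mu\cdot\mathrm{poly}(n,\|\Phi\|,\ell)$ is 2. The same is true if time is unrestricted, the number of queries is polynomial, and this expression bounds the size of the conjectures.*

**Proof.** Theorem 5.1 gives both upper bounds. If $\beta<2$, apply Theorem 6.1 with a base $\beta'$ satisfying $\max\{1,\beta\}<\beta'<2$. While the run is stalled, $n$, $\|\Phi_\mu\|$ and $\ell$ are polynomial in $\mu$. For large $\mu$, the assumed bounds then allow neither $2^\mu$ queries nor a conjecture with $(\beta')^\mu$ states, so the learner cannot succeed. ∎

**Note 6.2.** The same trade-off between queries and conjecture size holds for learning a DFA that separates $L_Z\cap R_{\Phi_\mu}$ from $R_{\Phi_\mu}\setminus L_Z$, with the membership and validity queries of [5, 6]. It holds even though the don't cares are known in advance. Indeed, the proof of Lemma 3.1 applies with paths in place of inputs. Moreover, a DFA separating $H\cap R_{\Phi_\mu}$ from $R_{\Phi_\mu}\setminus H$ becomes a DSXM for $f$ when its rejecting states are deleted.

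## 7. Two and three control states

The targets of section 6 grow with the memory. We now find the number of control states at which learning becomes hard.

An *example* is a triple $(p,\phi,e)$ with $p\in L_Z$, where $e=1$ if $p\phi\in L_Z$ and $e=0$ otherwise.

**Lemma 7.1.** *From a counterexample to $Z'$, $O(\log\ell)$ value queries produce an example $(p,\phi,e)$ such that $p\in L_{Z'}$ and $p\phi$ is in exactly one of $L_Z$ and $L_{Z'}$.*

**Proof.** The two machines agree on $\epsilon$ and disagree on the counterexample. Binary search finds consecutive prefixes $s$ and $s\sigma$ such that they agree on $s$ and disagree on $s\sigma$. Both are defined on $s$, as otherwise both would be undefined on $s\sigma$. By Note 2.1 they follow the same path $p$ on $s$.

If $f_Z(s\sigma)$ is defined, its path $p\phi$ is in $L_Z\setminus L_{Z'}$. Otherwise the path $p\phi$ of $Z'$ on $s\sigma$ is in $L_{Z'}\setminus L_Z$. ∎

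In the next theorem the learner only needs to evaluate processing functions, at unit cost, and to know which pairs conflict. The memory may even be infinite.

**Theorem 7.1.** *DSXMs with at most two states can be learned in time $\mathrm{poly}(|\Phi|,\ell)$, with $O(|\Phi|^2)$ equivalence queries, $O(|\Phi|^2\log\ell)$ value queries and conjectures with at most $2|\Phi|+2$ states.*

**Proof.** Identify the states with the field $\mathbb F_2$, with $q_0=0$, adding an unreachable state if necessary. Every map $\mathbb F_2\to\mathbb F_2$ is affine. So there are constants $a_\phi,b_\phi,c_\phi,d_\phi$ such that $\phi$ is enabled in $q$ exactly when $c_\phi q+d_\phi=1$, and then leads to $a_\phi q+b_\phi$.

The learner stores the examples supplied by Lemma 7.1. Call $\phi$ *seen* if some $(p,\phi,1)$ is stored. Call a seen function *selective* if some $(p,\phi,0)$ is also stored, or if it conflicts with another seen function. A selective function is enabled in exactly one state, so $c_\phi=1$. Conflicting seen functions $\phi,\psi$ are enabled in different states, so $d_\phi+d_\psi=1$.

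*Linear systems.* The learner keeps a set $P\subseteq\{\phi\mid a_\phi=1\}$, initially empty. The *anchor* of a path is its last function outside $P$, and its *tail* is the part after that occurrence. A path in $P^*$ has a special anchor $\vdash$ and is its own tail.

For each $\alpha\in(\Phi\setminus P)\cup\{\vdash\}$, form a separate system $\mathcal E_\alpha$ in unknowns $z$, $x_\phi$ and $y_\phi$, for $\phi\in\Phi$. It contains:

- $y_\phi+y_\psi=1$, for each conflicting pair of seen functions;
- $z+x_{\chi_1}+\dots+x_{\chi_l}+y_\phi=e$, for each stored $(p,\phi,e)$ such that $\phi$ is selective and $p$ has anchor $\alpha$ and tail $\chi_1\dots\chi_l$.

The system $\mathcal E_\vdash$ has the solution $z=0$, $x_\phi=b_\phi$, $y_\phi=d_\phi$. If $a_\alpha=0$, the same values with $z=b_\alpha$ solve $\mathcal E_\alpha$. Hence an unsolvable $\mathcal E_\alpha$ proves that $a_\alpha=1$. In that case the learner adds $\alpha$ to $P$ and rebuilds the systems.

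*The conjecture.* When all systems are solvable, choose a solution $(z^\alpha,x^\alpha,y^\alpha)$ of each. The states are the pairs $(\alpha,q)$ with $q\in\mathbb F_2$, and the initial state is $(\vdash,z^\vdash)$. In state $(\alpha,q)$:

- an unseen function is disabled;
- a seen function that is not selective is enabled;
- a selective function $\phi$ is enabled exactly when $q+y^\alpha_\phi=1$.

An enabled $\phi$ leads to $(\alpha,q+x^\alpha_\phi)$ if $\phi\in P$, and to $(\phi,z^\phi)$ otherwise. Two conflicting seen functions are both selective and have different values of $y^\alpha$, so they are never enabled together. The conjecture is thus a DSXM.

*Progress.* Let $(p,\phi,e)$ be the next example. If $\phi$ was unseen, it becomes seen. If it was seen but not selective, it becomes selective. These cases occur at most $2|\Phi|$ times in total.

Otherwise $\phi$ was selective. Let $p$ have anchor $\alpha$ and tail $\chi_1\dots\chi_l$. Then $p$ leads the conjecture to $(\alpha,\ z^\alpha+x^\alpha_{\chi_1}+\dots+x^\alpha_{\chi_l})$. Since the conjecture is wrong on $p\phi$, the chosen solution violates the new equation of $\mathcal E_\alpha$.

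While $\alpha\notin P$, examples with anchor $\alpha$ keep their anchor and tail, so $\mathcal E_\alpha$ never loses an equation. Its solution set, an affine subspace of $\mathbb F_2^{2|\Phi|+1}$, can shrink at most $2|\Phi|+2$ times. There are therefore at most $2|\Phi|+(|\Phi|+1)(2|\Phi|+2)$ counterexamples. The time bound follows by Gaussian elimination. ∎

We turn to three states. Let $k\ge2$ and, from now on, $T=k^2$.

**Definition 7.1.** The memory of the type $\Psi_k$ consists of $m_0$, $end$, $\bot$, the pairs $(b,t)$ with $b\in\{0,1\}$ and $0\le t\le T$, and the tuples $(b,t,i,z)$ with $b,z\in\{0,1\}$, $t\in[T]$ and $i\in[k]$. The functions are defined only in the following cases, where $t\in[T]$, $j\in[k]$ and $c\in\{0,1\}$.

- $init$ takes $m_0$ to $(b,0)$, where the input symbol chooses $b$.
- $open$ takes $(b,t-1)$ to $(b,t,i,0)$, where the input symbol chooses $i$.
- $bit_{t,j,c}$ leaves $(b,t,i,z)$ unchanged if $i\ne j$, and takes $(c,t,j,z)$ to $(c,t,j,1)$.
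- $close_{t,j}$ takes $(b,t,j,1)$ to $(b,t)$.
- $ans_c$ takes both $(c,T)$ and $\bot$ to $end$.

Each function outputs its own name. Each has its own input symbols, except that $ans_0$ and $ans_1$ share one.

Thus $\|\Psi_k\|=O(k^3)$. The only conflict is between $ans_0$ and $ans_1$, and it occurs only at the unreachable value $\bot$.

**Theorem 7.2.** *There is a family $(Z_r)$ of three-state DSXMs of type $\Psi_k$ with the following properties.*

1. *For every randomised learner there are a target $Z_r$ and an oracle for which the run is $(2^k,2^k,\lambda)$-stalled with probability at least $1-(2/e)^k$, where $\lambda=T(k+2)+2$.*
2. *If $\bot$ is deleted from the memory, the functions $f_{Z_r}$ are unchanged and can be learned in polynomial time.*

**Proof.** For $r\in[k]^T$, let $Z_r$ have states 0, 1 and 2, with 0 initial. It enables $ans_0$ in states 0 and 1, $ans_1$ in state 2, and all other functions everywhere. In states 0 and 1, $bit_{t,r_t,c}$ leads to state $c$. In state 1, $close_{t,r_t}$ leads to state 2. All other transitions are loops. This is a DSXM.

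Let $f$ map the input of every executable trace to its output. It is well defined because $\bot$ is unreachable. We verify the two conditions of Lemma 3.1.

*Small machines differ from $f$.* Suppose $Z'$ has fewer than $2^k$ states and agrees with $f$ up to length $\lambda$. Then $L_{Z'}$ contains every realizable path of length at most $\lambda$. For $t=0,\dots,T$ we construct paths $w_0,w_1$, of length $1+t(k+2)$, that lead to the same state and satisfy $(b,t)\in X(w_b)$.

For $t=0$, take $w_0=w_1=init$. Given the paths for $t-1$, let

$$g(x)=open\ \,bit_{t,1,x_1}\cdots bit_{t,k,x_k},\qquad x\in\{0,1\}^k.$$

If $x_j=b$, then $(b,t,j,1)\in X(w_b\,g(x))$. In particular, every $g(x)$ can be followed from the common state. Hence two different vectors $x,x'$ lead to the same state, and we may assume that $x_j=0$ and $x'_j=1$ for some $j$. The paths $w_0\,g(x)\,close_{t,j}$ and $w_1\,g(x')\,close_{t,j}$ serve for $t$.

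At $t=T$, both $w_0\,ans_0$ and $w_1\,ans_1$ are realizable. One state of $Z'$ therefore enables two conflicting functions, a contradiction.

*Most $Z_r$ agree with $f$ on a given input.* An executable trace can be missing from $K_{Z_r}$ only if it ends with some $ans_b$. Such a trace carries $b$ in its memory and contains $T$ blocks, the $t$-th running from $open$ to some $close_{t,j_t}$.

Suppose that $j_t=r_t$. Block $t$ then contains some $bit_{t,r_t,c}$, and every such occurrence has $c=b$. So, just before $close_{t,r_t}$, the machine $Z_r$ is in state $b$ or already in state 2. It follows that state 2 is never entered when $b=0$. When $b=1$, it is entered exactly if $j_t=r_t$ for some $t$.

The trace is thus missing precisely when $b=1$ and $j_t\ne r_t$ for all $t$. This happens for at most a fraction $(1-1/k)^{T}\le e^{-k}$ of the indices. Lemma 3.1, with $J=S=2^k$, proves (1).

*Deleting $\bot$.* The executable traces do not change, and no functions now conflict. Consider the two-state DSXM that moves permanently to its second state on any $close_{t,r_t}$. It enables $ans_1$ only in that state, and all other functions in both states. By the preceding paragraph it computes $f_{Z_r}$. Theorem 7.1 now gives (2). ∎

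## 8. Conclusions

In the query model of [3], the worst-case time needed to learn a DSXM grows exponentially with the number of memory values, and the base is exactly 2. The lower bound holds even when no minimal machine is requested, so it cannot be avoided by a better minimisation procedure or heuristic. It depends on the conjectures being explicit DSXMs of the given type, since flattened models are learnable in polynomial time.

Learning is polynomial when only polynomially many sets $X(p)$ occur, and for targets with at most two states. With three states, an overlap of domains at one unreachable memory value can already destroy polynomial learnability. The lower bound obtained there is $2^{\Omega(\mu^{1/3})}$. Whether a fixed number of control states can force a cost of $2^{\Omega(\mu)}$, with a type of size polynomial in $\mu$, remains open.
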